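\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\def\proof{\noindent{\bf Proof}\ \ }
\def\qed{\hfill \vrule height 7pt width 7pt depth 0pt\medskip}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mc}{\mathcal}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\ent}{H}
\DeclareMathOperator{\mutinf}{I}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\loc}{loc}

\begin{document}

\title{On the Encoder Memory Needed for Finite-State Multiple-Access Channels with Asymmetric State Information: Every Bit Can Be Essential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The amount of past state information that an encoder must store is studied for multiple-access channels with a finite Markov state, causal quantized state information at the encoders, and full state information at the receiver. It is shown that, when the quantizers differ, the past can be incompressible, even for a chain which mixes exactly in two steps. For every $\eta>0$, a two-user channel with a suitable non-stationary initial law is constructed whose sum capacity is one bit. If, after a vanishing fraction of the block, one encoder has $k$ bits less memory than it takes to store all its observations, then the sum capacity lies between $2^{-k}$ and $2^{-k}+\eta$. The memory may be updated by arbitrary time-varying, message-dependent rules. With more users, all so constrained, the upper bound holds from every known initial state. When all transition probabilities are at least $\delta$, order $1/\delta$ bits can be necessary under every initial law, with alphabets and mixing time fixed, and this order is the largest possible. With identical quantizers, by contrast, $O(\log n)$ bits suffice at block-length $n$ for any fixed positive rate loss and error probability.
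\end{abstract}

\section{Introduction and Literature Review}

Transmitters sharing a time-varying channel usually see different parts of its state. Each of them then has two reasons to remember what it has seen. The past helps to estimate the present state, and it helps to predict what the other transmitter is about to do. The first need is met by a filter, which is a probability vector of fixed dimension. This paper is about the cost of the second.

Como and Y\"uksel \cite{CY} considered finite-state multiple-access channels (MACs) in which the encoders observe different quantizations of the state, while the receiver has full channel state information (CSI). For an independent and identically distributed (i.i.d.) state, they proved that the encoders may discard their entire past. For a Markov state, they argued informally in \cite[Sect.~V]{CY} that the filter no longer suffices, that what is stored has to grow with time, and that ``every additional bit is essential'' to the natural dynamic program. They closed by asking whether finite memory is enough when the chain mixes fast. The failure of a dynamic program does not exclude some other short summary of the past. To exclude it, one needs a converse theorem which holds for every way of using a given amount of storage.

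We prove such a converse, and find that the quoted phrase can be literally true. In our channel the state is a function of two consecutive terms of an i.i.d.\ sequence, apart from a boundary condition at the first instant. One encoder observes i.i.d.\ uniform symbols, whose past says nothing about the present state. If it stores all of them, the sum capacity is one bit. \emph{Each bit removed from its memory halves the sum capacity}, up to an additive constant which can be made arbitrarily small by the choice of the channel. In particular, encoders with $o(n)$ bits of memory, $n$ being the block-length, achieve an arbitrarily small fraction of capacity.

This theorem uses a non-stationary initial law and a transition matrix with zero entries. Both features are necessary, since otherwise finite windows approach capacity. A quantitative form of the obstruction nevertheless survives under the strong mixing condition of \cite{CY}, and for every initial law. If the transition probabilities are at least $\delta$, then order $1/\delta$ bits may be needed, although the alphabets are fixed and the chain mixes in two steps. Hence no function of the alphabet sizes and the mixing time bounds the memory required. Finally, we show that linear growth of the memory is due to asymmetry: with identical quantizers, logarithmic memory is enough for every Markov chain.

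We turn to earlier work. Single-letter results for i.i.d.\ states are given in \cite{Jafar,CY,Sen}. Markov states are treated in \cite{YT} for one transmitter, and in \cite{Basher} for delayed perfect CSI. The closest work besides \cite{CY} is that of Das and Narayan \cite{DN}. They gave multi-letter capacity formulas and showed that, for stationary ergodic states known to the receiver, encoders using a finite window of CSI approach the capacity region. They also discovered that a non-stationary initial law can give a larger capacity than the stationary one. That phenomenon defeats finite windows, but it gives no growing lower bound on storage, as a single stored bit can depend on the whole past. For the difference between windows and recursive memories in centralized control, see \cite{Kutay}.

Other known obstacles concern computation. Finite-horizon decentralized control is NEXP-complete \cite{Bernstein}, and the capacity of channels whose state is driven by the input is uncomputable \cite{Elkouss}. Goldman and Zilberstein \cite{GZ} asked whether belief-update schemes in decentralized control must memorize all observations. Our bounds are unconditional, allow unlimited computation, and hold for a state which no encoder can influence.

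Several ingredients are borrowed. Channels which are clean when their users win a game appear in \cite{QS,Leditzky}; see \cite{YJ} for related gains from entanglement in MACs with causal CSI. Hiding a variable by revealing only its increments is a classical way to make a filter unstable, in the spirit of \cite{Kaijser}. Our game is a variant of the low-degree tests of \cite{RS,RazSafra,AS}, and the one deep result that we quote is the analysis of such a test in \cite{HKSS}. What is added here is a realization, by a fixed ergodic chain, of a test whose dimension grows with time, together with a local constraint which forces the tested polynomial to be one that cannot be evaluated from a compressed past.

Section \ref{sec:main} contains the model and the statements. Section \ref{sec:ach} describes the channel and proves achievability, and Section \ref{sec:conv} proves the converse. Section \ref{sec:ext} treats strongly mixing chains and known initial states, Section \ref{sec:sym} treats symmetric CSI, and Section \ref{sec:end} concludes.

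\section{Capacity of Markov MACs with limited encoder memory}
\label{sec:main}

We follow the notation of \cite{CY}. In particular $v_{[t]}=(v_1,\dots,v_t)$, and $\ent$ and $\mutinf$ denote entropy and mutual information. Logarithms are to base two, and all alphabets are finite.

The state $\{S_t\}_{t\ge1}$ is a Markov chain on $\mc S$ with transition matrix $T(s'|s)$. The law of $S_1$ is called the initial law. We say that the chain \emph{mixes in two steps} if all rows of $T^2$ equal the same strictly positive vector. Such a chain is irreducible and aperiodic, and $S_{t+2}$ is independent of $S_{[t]}$.

Transmitter $i\in\{a,b\}$ has a uniform message $W_i\in\mc W_i$. The two messages and the state process are mutually independent, and we write $W=(W_a,W_b)$. At time $t$, transmitter $i$ observes $V_t^{(i)}=q_i(S_t)\in\mc V_i$ and sends $X_t^{(i)}\in\mc X_i$. Given the messages and all the states, the outputs $Y_t\in\mc Y$ are independent with laws $P(\,\cdot\,|S_t,X_t)$, where $X_t=(X_t^{(a)},X_t^{(b)})$. There is no feedback.

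\begin{definition}
Let $R=(R_a,R_b)$. An $(R,n,\eps)$-coding scheme consists of message sets with $|\mc W_i|\ge2^{nR_i}$, encoders
\be\label{enc}
X_t^{(i)}=\phi_t^{(i)}\big(W_i,M_{t-1}^{(i)},V_t^{(i)}\big),\qquad
M_t^{(i)}=\theta_t^{(i)}\big(W_i,M_{t-1}^{(i)},V_t^{(i)}\big)\in\mc M_t^{(i)},
\ee
with $|\mc M_0^{(i)}|=1$, and a decoder $\hat W=\psi(S_{[n]},Y_{[n]})$ with $\P(\hat W\ne W)\le\eps$. The pair $R$ is achievable if such schemes exist for every $\eps>0$ and all sufficiently large $n$. The sum capacity $C$ is the supremum of $R_a+R_b$ over achievable pairs.
\end{definition}

The maps in (\ref{enc}) are arbitrary. Thus the message, the clock and the codebook are free, and only what is retained about past states is counted. Every causal encoder has the form (\ref{enc}) with $|\mc M_t^{(i)}|=|\mc V_i|^t$.

\begin{definition}
Let $k,m\ge0$ be integers. Encoder $i$ \emph{uses $m$ bits} if $|\mc M_t^{(i)}|\le2^m$ for all $t$. It is \emph{$k$ bits short} if
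$$|\mc M_t^{(i)}|\le2^{-k}|\mc V_i|^t\qquad\text{for }\sqrt n\le t\le n\,.$$
We write $C_m$ for the sum capacity when encoder $b$ uses $m$ bits, and $C^{(k)}$ for the sum capacity when it is $k$ bits short. In both cases encoder $a$ is unrestricted.
\end{definition}

The first $\sqrt n$ instants are exempted because the constraint cannot be met when $|\mc V_i|^t<2^k$. The following is our main result.

\begin{theorem}\label{th:main}
For every $\eta>0$ there exist a two-user MAC with binary output, a state chain which mixes in two steps, and a non-stationary initial law, such that $\{V_t^{(b)}\}$ is i.i.d.\ uniform, $C=1$, and
$$2^{-k}\le C^{(k)}\le2^{-k}+\eta\qquad\text{for every integer }k\ge0\,.$$
Moreover, schemes in which encoder $b$ uses $o(n)$ bits achieve no sum rate above $\eta$.
\end{theorem}

The next two results dispense with the special initial law. The first holds under the hypothesis of \cite[Sect.~V]{CY} that all transition probabilities are positive.

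\begin{theorem}\label{th:pos}
For every $\eta\in(0,1)$ there exist alphabets, two quantizers, a channel law with binary output, and constants $c_1,c_2>0$ with the following property. For every $\delta\in(0,c_1]$ there is a transition matrix which mixes in two steps, has all entries at least $\delta$, and satisfies, for every initial law,
$$C_m\le\eta\quad\text{if }m\le c_1/\delta\,,\qquad C_m\ge1-\eta\quad\text{if }m\ge c_2/\delta\,.$$
\end{theorem}

The order $1/\delta$ is the largest possible, see Remark 3. In the second result, the definitions are extended to $K$ transmitters in the obvious way.

\begin{theorem}\label{th:many}
For every $\eta>0$ there exist $K$ and a $K$-user MAC with binary output, whose state chain mixes in two steps, with the following property. For every fixed state $s_0$, under the initial law $T(\,\cdot\,|s_0)$, the sum capacity is $1$, and for every $k\ge0$ it is at most $2^{-k}+\eta$ if all encoders are $k$ bits short.
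\end{theorem}

Symmetric CSI behaves very differently.

\begin{theorem}\label{th:sym}
Consider a two-user MAC with $q_a=q_b$, and with arbitrary transition matrix and initial law. Let $R$ be achievable, let $\eta,\eps>0$, and put $R_i'=\max\{R_i-\eta,0\}$. Then there is a constant $\kappa$ such that, for all sufficiently large $n$, there is an $(R',n,\eps)$-coding scheme in which both encoders use at most $\kappa\log n$ bits.
\end{theorem}

\section{Construction of the channel and achievability}
\label{sec:ach}

Let $p\ge5$ be a prime, to be chosen in Section \ref{sec:conv}, and let $\F$ be the field with $p$ elements. By a \emph{quadratic} we mean a polynomial over $\F$ of total degree at most two.

Let $B_t,D_t\in\F$ $(t\ge1)$ and $Z_t=(Z_{t,1},Z_{t,2})\in\F^2$ $(t\ge0)$ be independent and uniform, and put $D_0=0$. The state is
\be\label{state}
S_t=(B_t,D_t,Z_t,\bar D_t,\bar Z_t)\in\F^7\,,\qquad(\bar D_t,\bar Z_t)=(D_{t-1},Z_{t-1})\,.
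\ee
This is a Markov chain, and all entries of $T^2$ equal $p^{-7}$. It differs from the stationary chain only through the condition $D_0=0$. With $E_t:=D_t-\bar D_t$ and $\Delta_t:=Z_t-\bar Z_t$, the observations are
$$V_t^{(a)}=\big(D_t,\;E_t,\;\Delta_t,\;B_t-Z_{t,1}D_t-Z_{t,2}E_t\big)\,,\qquad V_t^{(b)}=B_t\,.$$

An input of encoder $a$ consists of a quadratic $g(z_1,z_2)$ and a data bit. An input of encoder $b$ consists of an element $f\in\F$ and a data bit. We call $g$ \emph{admissible} at time $t$ if its coefficient of $z_1z_2$ equals $D_t^2$. The channel is \emph{open} at time $t$ if
\be\label{open}
g\text{ is admissible}\qquad\text{and}\qquad g(Z_t)=f\,.
\ee
When the channel is open, $Y_t$ is the modulo-two sum of the data bits. Otherwise $Y_t$ is a uniformly random bit.

Fix $t$. Define the linear map $\nabla:\F^t\to\F^t$ by $(\nabla d)_j=d_j-d_{j-1}$, with $d_0=0$. Write $B=B_{[t]}$, $D=D_{[t]}$, $\Delta=\Delta_{[t]}$ and $Z=Z_t$. Since $D_0=0$, we have $E_{[t]}=\nabla D$. Define $U\in\F^t$ by
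\be\label{plane}
B=U+Z_1'D+Z_2'\nabla D\,,\qquad\text{where }(Z_1',Z_2'):=Z\,.
\ee
The first lemma says that encoder $a$ knows a parametrized plane through the history of encoder $b$, but has no information on the parameter $Z$.

\begin{lemma}\label{lem:view}
The history $V_{[t]}^{(a)}$ and the triple $(U,D,\Delta)$ determine each other. The variables $U,D,\Delta,Z$ are independent and uniform.
\end{lemma}
\proof
The last component of $V_j^{(a)}$ equals $U_j+(Z_t-Z_j)\cdot(D_j,E_j)$, and $Z_t-Z_j=\Delta_{j+1}+\dots+\Delta_t$. This proves the first claim. The second holds because $(B,D,Z_0,\dots,Z_t)\mapsto(U,D,\Delta,Z)$ is a bijection of $\F^{4t+2}$.
\qed

The encoders can therefore open the channel by agreeing on a quadratic on $\F^t$ whose restriction to each plane (\ref{plane}) is admissible. Up to affine terms, there is only one.

\begin{lemma}\label{lem:form}
Exactly one symmetric bilinear form $\beta$ on $\F^t$ satisfies $\beta(d,\nabla d)=d_t^2$ for all $d\in\F^t$, namely
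\be\label{pascal}
\beta_t(v,w)=\sum_{0\le i,j<t}2^{-i-j}\binom{i+j}{i}v_{t-i}\,w_{t-j}\,.
\ee
Moreover, let $\tau=\lfloor t/2\rfloor$. For each nonzero $v'\in\F^\tau$, the linear functional $v''\mapsto\beta_t\big((v',0),(0,v'')\big)$ on $\F^{t-\tau}$ is nonzero.
\end{lemma}
\proof
As $p$ is odd, the condition is equivalent to $\beta(d,\nabla d')+\beta(d',\nabla d)=2d_td_t'$ for all $d,d'$. Let $e_1,\dots,e_t$ be the standard basis, so that $\nabla e_l=e_l-e_{l+1}$ with $e_{t+1}=0$. Put $h(i,j)=\beta(e_{t-i},e_{t-j})$, which vanishes when $i$ or $j$ is $-1$. On basis vectors the condition reads
$$2h(i,j)-h(i-1,j)-h(i,j-1)=\begin{cases}2&\text{if }i=j=0,\\0&\text{otherwise,}\end{cases}\qquad0\le i,j<t\,.$$
This recursion has the unique solution $h(i,j)=2^{-i-j}\binom{i+j}i$, which is symmetric.

For the second claim, let $N=t-\tau\ge\tau$. The coordinates of $v'$ correspond to $N\le j<t$, and those of $v''$ to $0\le i<N$. After rescaling rows and columns, it suffices to show that the matrix $\big[\binom{i+N+l}{i}\big]_{0\le i,l<\tau}$ is invertible over $\F$. Replace column $r$ by the $r$-th forward difference of the columns at $l=0$. This is a unitriangular change of columns. By Pascal's rule the entry $(i,r)$ becomes $\binom{i+N}{i-r}$, which is $0$ for $r>i$ and $1$ for $r=i$. Hence the determinant is $1$.
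\qed

We now prove the direct part of Theorem \ref{th:main}. Put $Q_t^*(v)=\frac12\beta_t(v,v)$, and let the encoders send, at time $t$,
\be\label{honest}
g(z)=Q_t^*(U+z_1D+z_2\nabla D)\,,\qquad f=Q_t^*(B)\,.
\ee
Encoder $a$ can compute $g$ by Lemma \ref{lem:view}. Its coefficient of $z_1z_2$ is $\beta_t(D,\nabla D)=D_t^2$, and $g(Z)=f$ by (\ref{plane}). The channel is thus always open. As the output is binary, $C=1$.

Next let $r=2^k$ and $t_0=\lceil\sqrt n\rceil$, with $n$ large. Split $\F^{t_0}$ into $\lfloor p^{t_0}/r\rfloor$ lists of $r$ elements each, and fewer than $r$ leftover elements. Before time $t_0$, encoder $b$ stores everything. From time $t_0$ on, it stores the index of the list containing $B_{[t_0]}$ (an arbitrary index for a leftover element), together with all later symbols. It is then $k$ bits short. At time $t>t_0$ it applies (\ref{honest}), with $B_{[t_0]}$ replaced by element number $t\bmod r$ of the list.

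Except with probability at most $rp^{-t_0}$, the channel is open at least once in any $r$ consecutive instants after $t_0$. The decoder knows these instants, since it knows the states. Let one transmitter repeat each message bit $r$ times, while the other sends the data bit $0$. This shows that $C^{(k)}\ge2^{-k}$.

\section{Converse to the coding theorem}
\label{sec:conv}

We first show that $Q_t^*$ cannot be evaluated from a compressed past, and then that no other strategy does appreciably better. For two functions on a finite set, $\agr(f,Q)$ denotes the fraction of points at which they agree. We shall often use the Schwartz--Zippel bound: a nonzero polynomial of degree at most $j$ vanishes on at most a fraction $j/p$ of the points.

Let $\tau=\lfloor t/2\rfloor$, and write $v=(v',v'')\in\F^\tau\times\F^{t-\tau}$. A function $f:\F^t\to\F$ is called \emph{$\gamma$-compressed} if it depends on $v'$ only through a function of $v'$ taking at most $\gamma p^\tau$ values. The next lemma is a second-moment estimate of the kind used for the inner product in \cite{CG}.

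\begin{lemma}\label{lem:comp}
If $f$ is $\gamma$-compressed and $Q-Q_t^*$ is affine, then $\agr(f,Q)\le\gamma+p^{-1/2}$.
\end{lemma}
\proof
Partition $\F^\tau$ into at most $\gamma p^\tau$ cells, on each of which $f$ does not depend on $v'$. Fix a cell, of size $r$. For uniform $v''$, let $N$ be the number of $v'$ in the cell with $f(v',v'')=Q(v',v'')$. All these $v'$ give the same value of $Q(v',v'')$.

For $v'\ne w'$, the difference $Q(v',v'')-Q(w',v'')$ is a non-constant affine function of $v''$, by Lemma \ref{lem:form}. It therefore vanishes with probability $1/p$. Hence $\E[N(N-1)]\le r^2/p$. Since $\max\{N-1,0\}^2\le N(N-1)$, this gives $\E N\le1+rp^{-1/2}$. Sum over the cells and divide by $p^\tau$.
\qed

For $f:\F^N\to\F$, let $\loc(f)$ be the average, over all affine lines $\ell\subset\F^N$, of the largest agreement of $f|_\ell$ with a univariate quadratic. We use the following case of the line-point low-degree theorem of Harsha, Kumar, Saptharishi and Sudan \cite[Th.~1.5]{HKSS}. It is important that the threshold does not depend on $N$.

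\begin{theorem}[\cite{HKSS}]\label{th:ldt}
For every $\xi>0$ there is $p_0$ such that, for all primes $p\ge p_0$, all $N\ge2$ and all $f:\F^N\to\F$,
$$\loc(f)\le\xi+\max\{\agr(f,Q):\,Q\text{ a quadratic on }\F^N\}\,.$$
\end{theorem}

The key step is the following lemma. It allows $f$ to depend on $Z$ as well, which will be needed for Theorem \ref{th:many}.

\begin{lemma}\label{lem:sound}
For every $\eta>0$ and all sufficiently large primes $p$, the following holds for all $t\ge1$ and $\gamma>0$. Let $U,D\in\F^t$ and $Z\in\F^2$ be independent and uniform, and put
$$\Lambda(z)=(U+z_1D+z_2\nabla D,\;z)\in\F^{t+2}\,.$$
Let $g$ be an admissible quadratic determined by $(U,D)$. Let $f:\F^t\times\F^2\to\F$ be such that $f(\,\cdot\,,z)$ is $\gamma$-compressed for every $z$. Then
$$\P\big(g(Z)=f(\Lambda(Z))\big)\le\gamma+\eta\,.$$
\end{lemma}
\proof
Put $\xi=\eta/4$ and $L_0=\lceil2/\xi\rceil$. Take $p>L_0^2$ so large that Theorem \ref{th:ldt} applies. The point $\Omega=\Lambda(Z)$ is uniform on $\F^{t+2}$ and independent of $D$. Observe also that
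\be\label{inv}
d\mapsto c_1d+c_2\nabla d\ \text{ is invertible whenever }c_1+c_2\ne0\,,
\ee
because its matrix is triangular with diagonal entries $c_1+c_2$.

\emph{Step 1: comparison with the line test.} We claim that every $\tilde f:\F^{t+2}\to\F$ satisfies
\be\label{line}
\P\big(g(Z)=\tilde f(\Omega)\big)\le\loc(\tilde f)+1/p\,.
\ee
Let $\Gamma$ be uniform on $\{c\in\F^2:c_1+c_2\ne0\}$ and independent of $(U,D,Z)$. The line $\ell=\Lambda(Z+\F\Gamma)$ passes through $\Omega$ in the direction $(\Gamma_1D+\Gamma_2\nabla D,\Gamma)$. This direction is independent of $\Omega$, and by (\ref{inv}) it is uniform on the complement of a hyperplane. So $\ell$ has the law of a uniform line conditioned on an event of probability at least $1-1/p$.

Given $U$, $D$, $\Gamma$ and the coset $Z+\F\Gamma$, the point $\Omega$ is uniform on $\ell$, and $g$ defines a fixed univariate quadratic on $\ell$. The left side of (\ref{line}) is therefore at most the expected best agreement on $\ell$. Removing the conditioning on the direction of the line changes this expectation by at most $1/p$, which proves (\ref{line}).

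\emph{Step 2: reduction to a short list.} This step is standard in low-degree testing. Let $Q_1,\dots,Q_L$ be all the quadratics on $\F^{t+2}$ with $\agr(f,Q_i)\ge\xi$. Distinct quadratics agree on at most a fraction $2/p$ of the points. If $L\ge L_0$, inclusion--exclusion applied to $L_0$ of the sets $\{f=Q_i\}$ would give $1\ge L_0\xi-L_0^2/p>1$. Hence $L<L_0$.

Let $\mc A=\bigcup_i\{f=Q_i\}$. Define $\tilde f(w)=f(w)$ for $w\notin\mc A$, and $\tilde f(w)=w_1^3$ for $w\in\mc A$. For any quadratic $Q$, the points outside $\mc A$ where $Q=\tilde f$ have density less than $\xi$, and those inside $\mc A$ have density at most $3/p$. By Theorem \ref{th:ldt} and (\ref{line}),
\be\label{e1}
\P\big(g(Z)=f(\Omega),\ \Omega\notin\mc A\big)\le2\xi+4/p\,.
\ee
Next, $g$ and $Q_i\circ\Lambda$ are quadratics in $z$ determined by $(U,D)$, and $Z$ is independent of $(U,D)$. Therefore
\be\label{e2}
\P\big(\exists i:\ g\ne Q_i\circ\Lambda,\ g(Z)=Q_i(\Omega)\big)\le2L/p\,.
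\ee
Outside the events in (\ref{e1}) and (\ref{e2}), the equality $g(Z)=f(\Omega)$ implies that $g=Q_i\circ\Lambda$ for some $i$.

\emph{Step 3: use of admissibility.} Write the part of $Q_i(v,z)$ which has degree two in $v$ as $\frac12\beta^{(i)}(v,v)$, with $\beta^{(i)}$ symmetric. Call $i$ \emph{good} if $\beta^{(i)}=\beta_t$. The coefficient of $z_1z_2$ in $Q_i\circ\Lambda$ is a quadratic in $D$ alone, and its part of degree two is $\beta^{(i)}(D,\nabla D)$. If $i$ is not good, this quadratic differs from $D_t^2$, by the uniqueness in Lemma \ref{lem:form}. Since $g$ is admissible,
\be\label{e3}
\P\big(\exists i\text{ not good}:\ g=Q_i\circ\Lambda\big)\le2L/p\,.
\ee

\emph{Step 4: use of compression.} If $i$ is good, then $Q_i(\,\cdot\,,z)-Q_t^*$ is affine for every $z$. Lemma \ref{lem:comp}, averaged over $z$, gives $\agr(f,Q_i)\le\gamma+p^{-1/2}$.

Let $\alpha_i=\agr(f\circ\Lambda,Q_i\circ\Lambda)$. This is a function of $(U,D)$ with mean $\agr(f,Q_i)$. By (\ref{inv}), the points $\Lambda(z)$ and $\Lambda(z')$ are independent unless $z_1+z_2=z_1'+z_2'$, which happens for a fraction $1/p$ of the pairs $(z,z')$. Thus the variance of $\alpha_i$ is at most $1/p$. Given a value of $(U,D)$ for which $g=Q_i\circ\Lambda$, the probability that $g(Z)=f(\Omega)$ is exactly $\alpha_i$. Consequently, with an empty maximum read as zero,
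\be\label{e4}
\P\big(g(Z)=f(\Omega),\ \exists i\text{ good}:\,g=Q_i\circ\Lambda\big)
\le\E\max_{i\text{ good}}\alpha_i\le\gamma+(L+1)p^{-1/2}\,.
\ee

The sum of (\ref{e1})--(\ref{e4}) is at most $\gamma+\eta/2+4L_0/p+L_0p^{-1/2}$. As $L_0$ depends on $\eta$ only, the lemma follows.
\qed

We can now complete the proof of Theorem \ref{th:main}. Choose $p$ as in Lemma \ref{lem:sound}, and consider any $(R,n,\eps)$-coding scheme. Let $o_t$ be the probability that the channel is open at time $t$. The inputs are functions of $(W,S_{[n]})$, so that $\ent(Y_{[n]}|W,S_{[n]})=\sum_t(1-o_t)$. By Fano's inequality,
\be\label{fano}
(1-\eps)\,n(R_a+R_b)\le1+\mutinf(W;Y_{[n]}|S_{[n]})\le1+\sum_{t=1}^no_t\,.
\ee

Fix $t$, and condition on $W$ and $\Delta$. By Lemma \ref{lem:view}, the variables $U,D,Z$ remain independent and uniform, and the quadratic sent by $a$ is a function of $(U,D)$. We may assume it admissible, since this can only increase $o_t$. The element sent by $b$ is a function of $M_\tau^{(b)}$ and $B_{\tau+1},\dots,B_t$, where $M_\tau^{(b)}$ is a function of $B_{[\tau]}$. Lemma \ref{lem:sound} therefore yields
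\be\label{key}
o_t\le\eta+\min\Big\{1,\ \big|\mc M^{(b)}_{\lfloor t/2\rfloor}\big|\,p^{-\lfloor t/2\rfloor}\Big\}\,.
\ee

If encoder $b$ is $k$ bits short, then $o_t\le\eta+2^{-k}$ for all but at most $2\sqrt n+2$ values of $t$. Hence $C^{(k)}\le2^{-k}+\eta$ by (\ref{fano}). If it uses $m$ bits, the minima in (\ref{key}) sum to at most $2m+3$, which gives the claim for $m=o(n)$. This proves Theorem \ref{th:main}.

\textbf{Remark 1:} The conditional law of $S_t$ given $V^{(b)}_{[t]}$ depends on $B_t$ only, and the channel law does not involve $B_t$ at all. Encoder $b$ thus needs its memory purely for coordination with encoder $a$. Common randomness independent of the states does not help, since (\ref{fano}) and (\ref{key}) hold conditionally on it. \hfill$\diamond$

\textbf{Remark 2:} The initial law plays two roles. The condition $D_0=0$ makes the strategy (\ref{honest}) work, and the uniformity of $Z_0$ keeps $Z_t$ hidden from encoder $a$. The same process is obtained from a known state $s_0$ if one adds a transient state whose row in $T$ is this initial law. \hfill$\diamond$

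\section{Extensions to strongly mixing chains and known initial states}
\label{sec:ext}

\emph{Proof of Theorem \ref{th:pos}.} The idea is to restart the chain (\ref{state}) at random times. Put $\xi=\eta/4$, and take $p\ge1/\xi$ such that Lemma \ref{lem:sound} holds with $\xi$ in place of $\eta$. Append to the state a binary flag observed by both encoders, so that $|\mc S|=2p^7$. The other observations and the channel law are the same functions of the state as before. Let
$$c_1=\frac{\xi^2}{4|\mc S|}\,,\qquad\lambda=\frac{\delta|\mc S|}{\xi}\le\frac\xi4\,.$$
The step to $S_t$, for $t\ge2$, is of one of three types, chosen independently of the past.
\begin{itemize}
\item \emph{Ordinary}, with probability $1-\lambda$. The flag is $0$, the triple $(B_t,D_t,Z_t)$ is fresh and uniform, and $(\bar D_t,\bar Z_t)=(D_{t-1},Z_{t-1})$.
\item \emph{Restart}, with probability $(1-\xi)\lambda$. The flag is $1$, the tuple $(B_t,D_t,Z_t,\bar Z_t)$ is fresh and uniform, and $\bar D_t=0$.
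\item \emph{Noise}, with probability $\xi\lambda$. The state $S_t$ is fresh and uniform on $\mc S$.
\end{itemize}
Noise steps make every entry of $T$ at least $\delta$. After a step of any type, $(D_t,Z_t)$ is uniform and independent of $S_{t-1}$. Since $T(\,\cdot\,|S_t)$ depends on $(D_t,Z_t)$ only, the chain mixes in two steps.

Suppose that encoder $b$ uses $m\le c_1/\delta=\xi/(4\lambda)$ bits. Condition on the last non-ordinary step up to time $t$ being a restart at time $t-j+1$, and on $S_{[t-j]}$. The last $j$ flags are then fixed, and the other components of the last $j$ states have the law of $S_{[j]}$ in Section \ref{sec:ach}. The proof of (\ref{key}) bounds the conditional probability of an open channel by $\xi+2^mp^{-\lfloor j/2\rfloor}$. For $j\ge2m+2$ this is at most $\xi+1/p\le2\xi$.

Three cases remain. There may have been no non-ordinary step, which has probability $(1-\lambda)^{t-1}$. The last such step may be a noise step, which has probability at most $\xi$. Or it may be a restart with $j<2m+2$, which has probability at most $(2m+2)\lambda\le\xi$. Hence $o_t\le4\xi+(1-\lambda)^{t-1}$, and (\ref{fano}) gives $C_m\le\eta$.

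For the other direction, let $w=\lceil\lambda^{-1}\ln(1/\xi)\rceil$. Each encoder stores its last $w$ observations. If one of them has flag $1$, the encoder applies (\ref{honest}) to the segment beginning at the latest such observation. Otherwise it sends a fixed $g$ or $f$. Encoder $b$ then uses at most $c_2/\delta$ bits, with $c_2$ depending on $\eta$ only.

The channel is open whenever the last non-ordinary step is a restart and lies among the last $w$ steps. For $t>w$, these events form a stationary, finitely dependent sequence, and each has probability $(1-\xi)(1-(1-\lambda)^w)\ge1-2\xi$. Thus, with probability tending to one, the fraction of open instants is at least $1-3\xi$. These instants do not depend on the messages and are known to the decoder. A random binary code for erasures therefore achieves the rate $1-4\xi=1-\eta$.
\qed

\emph{Proof of Theorem \ref{th:many}.} Here each point of the plane is given its own transmitter. Take $p$ as in Lemma \ref{lem:sound}, and index $K=p^2$ transmitters by $z\in\F^2$. The state is $S_t=(U_t,D_t,D_{t-1})$, where $U_t,D_t$ $(t\ge1)$ are independent and uniform on $\F$. This chain mixes in two steps. Transmitter $z$ observes
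$$U_t+z_1D_t+z_2(D_t-D_{t-1})\,,$$
and sends an element $f_z\in\F$ and a data bit. The channel is open if $z\mapsto f_z$ is an admissible quadratic. Its output is then the modulo-two sum of the data bits, and otherwise it is uniform.

The state $s_0$ fixes $D_0$. Transmitter $z$ can add $z_2D_0$ to its first observation without using memory, so we may assume $D_0=0$. Its history at time $t$ is then $U+z_1D+z_2\nabla D$, with $U=U_{[t]}$. If all transmitters apply $Q_t^*$ to their histories, the channel is always open, and so the sum capacity is $1$.

For the converse, fix the messages, and let $f(v,z)$ be the element sent at time $t$ by transmitter $z$ on history $v$. Put $g=f\circ\Lambda$ if the channel is open, and $g=D_t^2z_1z_2$ otherwise. For an auxiliary uniform $Z$, an open channel implies $g(Z)=f(\Lambda(Z))$. If all encoders are $k$ bits short and $\lfloor t/2\rfloor\ge\sqrt n$, then every $f(\,\cdot\,,z)$ is $2^{-k}$-compressed. Lemma \ref{lem:sound} gives $o_t\le2^{-k}+\eta$, and we conclude as in (\ref{fano}).
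\qed

\section{The case of symmetric CSI}
\label{sec:sym}

We first pass from codes to policies, for arbitrary quantizers. For a state $s$ and a pair $\pi=(\pi_a,\pi_b)$ of input distributions, let
$$I(s,\pi)=\big(\mutinf(X_a;Y|X_b),\ \mutinf(X_b;Y|X_a),\ \mutinf(X_a,X_b;Y)\big)\,,$$
computed under $\pi_a(x_a)\pi_b(x_b)P(y|s,x)$. Put $r(R)=(R_a,R_b,R_a+R_b)$. Inequalities between vectors, and the addition of scalars to them, are understood coordinatewise.

A \emph{policy} selects $\pi_t=(\pi_t^{(a)},\pi_t^{(b)})$, with $\pi_t^{(i)}$ a function of $V_{[t]}^{(i)}$. Its memory is defined as in (\ref{enc}), without the message. We associate with it the random vector $J_n=\frac1n\sum_{t=1}^nI(S_t,\pi_t)$. The next lemma applies the arguments of \cite{DN,CY} to each state sequence separately, so that no ergodicity is needed.

\begin{lemma}\label{lem:pol}
Let $\zeta,\eps>0$.
\begin{enumerate}
\item If $R$ is achievable, then for all large $n$ some policy satisfies $\P(J_n\ge r(R)-\zeta)\ge1-\eps$.
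\item For all large $n$, any policy satisfying this inequality yields a coding scheme with the same memory sets, rates $R_i'=\max\{R_i-2\zeta,0\}$, and error probability at most $2\eps$.
\end{enumerate}
\end{lemma}
\proof
Take an $(R,n,\eps_0^2)$-coding scheme. Let $\pi_t^{(i)}$ be the law of $X_t^{(i)}$ given $V_{[t]}^{(i)}$. By Markov's inequality, the error probability given $S_{[n]}$ is at most $\eps_0$, with probability at least $1-\eps_0$. Given $S_{[n]}$, the scheme is an ordinary code for a time-varying memoryless MAC, whose inputs at time $t$ are independent with laws $\pi_t$. The usual Fano bounds then give $J_n\ge(1-\eps_0)r(R)-1/n$. Taking $\eps_0$ small proves the first claim.

For the second, keep the memory updates of the policy. For each $i$, message, time, memory value and observation, draw an input symbol independently from the distribution that the policy prescribes. Given $S_{[n]}$, this is a standard random code with independent letters. Use threshold decoding on the information densities \cite{Han}, with thresholds $n(r(R')+\zeta/2)$. A transmitter of rate zero has a single message, and the tests that concern an error in its message are omitted.

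If $J_n\ge r(R)-\zeta$, the mean of each density used exceeds its threshold by at least $n\zeta/2$. Its variance is at most $n$ times a constant depending on the alphabets only. Chebyshev's inequality and the union bound give a conditional error probability $O(1/n)+O(2^{-n\zeta/2})$, uniformly in the state sequence and the policy. Some realization of the code is thus as required.
\qed

\emph{Proof of Theorem \ref{th:sym}.} With $q_a=q_b$, both encoders can run the same controller. We have to keep $J_n$ large with high probability, and not only in expectation. To do so with a hidden state space of fixed size, we estimate $J_n$ from a sample that the controller does not see.

Put $\zeta=\eta/8$ and $\eps'=\eps/8$. By continuity, there is a finite set $\Pi$ of pairs of input distributions such that any pair can be replaced by a member of $\Pi$, changing each coordinate of $I(s,\,\cdot\,)$ by at most $\zeta$ for all $s$. By Lemma \ref{lem:pol}, for large $n$ some $\Pi$-valued policy satisfies
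\be\label{start}
\P\big(J_n\ge r(R)-2\zeta\big)\ge1-\eps'\,.
\ee

Let $N$ be an integer, and let $n\ge N$. Mark each time with probability $N/n$, independently of everything else. Let $K_t(s,\pi)$ be the number of marked times $j\le t$ with $(S_j,\pi_j)=(s,\pi)$, capped at $2N$, and put
$$\hat J=\frac1N\sum_{s,\pi}K_n(s,\pi)I(s,\pi)\,.$$
Without the cap, and given $S_{[n]}$, this vector has mean $J_n$, and each coordinate has variance at most $(\log|\mc Y|)^2/N$. The cap matters only if there are more than $2N$ marks, which has probability at most $1/N$. We can therefore fix $N$, independently of $n$, so that every $\Pi$-valued policy satisfies
\be\label{sample}
\P\big(\|\hat J-J_n\|_\infty>\zeta\big)\le\eps'\,.
\ee

Consider the partially observed control problem with hidden state $(S_t,K_{t-1})$, observation $q_a(S_t)$, action $\pi_t\in\Pi$, and terminal reward the indicator of $\hat J\ge r(R)-3\zeta$. The number of hidden states does not depend on $n$. By (\ref{start}) and (\ref{sample}), the optimal value is at least $1-2\eps'$.

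We now round the beliefs, a familiar device in such problems (cf.~\cite{Lovejoy}). Let $h=\eps'/(2n)$, and choose an $h$-net, in the $\ell^1$ norm, of the laws on the hidden states. Its size can be taken polynomial in $n$. The controller stores a law $\rho$ for the next hidden state, starting from the true initial law. On receiving an observation, it takes an action which is optimal for the prior $\rho$, computes the Bayes update, and stores a nearest point of the net. If the observation has probability zero under $\rho$, it acts and updates arbitrarily.

Let $\Phi_t(\rho)$ be the optimal value from time $t$ when the hidden state has law $\rho$. Let $\Psi_t(\rho,\nu)$ be the value of our controller when it stores $\rho$ and the true law is $\nu$. The function $\Psi_t(\rho,\,\cdot\,)$ is linear with coefficients in $[0,1]$, and $\Phi_t$ is a maximum of such functions. Both are therefore $1$-Lipschitz. Write $\rho(v)$ for the probability of observation $v$, $\rho_v$ for the update, and $[\rho_v]$ for its rounding. Then
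\begin{align*}
\Phi_t(\rho)-\Psi_t(\rho,\rho)
&=\sum_v\rho(v)\big(\Phi_{t+1}(\rho_v)-\Psi_{t+1}([\rho_v],\rho_v)\big)\\
&\le2h+\sum_v\rho(v)\big(\Phi_{t+1}([\rho_v])-\Psi_{t+1}([\rho_v],[\rho_v])\big)\,.
\end{align*}
The difference vanishes at time $n+1$, so the total loss is at most $2nh=\eps'$.

The controller thus has value at least $1-3\eps'$, and it uses $O(\log n)$ bits. By (\ref{sample}), it satisfies $\P(J_n\ge r(R)-4\zeta)\ge1-4\eps'$. The second part of Lemma \ref{lem:pol} completes the proof.
\qed

\textbf{Remark 3:} A routine regeneration argument shows that the order $1/\delta$ in Theorem \ref{th:pos} cannot be increased, whatever the quantizers. Suppose that all entries of $T$ are at least $\delta$, and let $\mu$ be the stationary law. The chain can be realized so that each step is, independently with probability $\delta$, a fresh draw from $\mu$. For $t>w$, condition on the time of the first such draw among the last $w$ steps, and on all states before it. The states from that draw on are stationary, and $\pi_t$ becomes a window policy of length at most $w$.

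Let $\mc K$ be the compact convex hull of the vectors $\E I(S_t,\pi_t)$ attained, in the stationary regime, by window policies of length $w$. By the above and the first part of Lemma \ref{lem:pol}, every achievable $R$ satisfies $r(R)\le u+(1-\delta)^w\log|\mc Y|$ for some $u\in\mc K$. By time-sharing and the ergodic theorem, $u$ is the limit in probability of $J_n$ for policies storing $w$ observations. By the second part of the lemma, $O(\delta^{-1}\log(1/\eta))$ bits suffice for a small rate loss $\eta$, with a constant depending on the alphabets only. \hfill$\diamond$

\section{Concluding remarks}
\label{sec:end}

For an i.i.d.\ state, the encoders need no memory of their CSI \cite{CY}. For a Markov state and symmetric CSI, logarithmic memory is enough. For asymmetric CSI, a chain that mixes in two steps can already force an encoder to keep everything it has seen, with each missing bit costing essentially half of the remaining rate. The growth of memory anticipated in \cite{CY} is therefore a property of the coding problem itself, and cannot in general be avoided by a better choice of information state.

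As for the question with which \cite{CY} ends, the mixing time of the state does not control the memory required. The smallest transition probability does, and the worst case is of the order of its reciprocal.

Our examples are algebraic, and their alphabets grow as $\eta\to0$. They make no claim about typical fading models. Theorem \ref{th:many} also needs many transmitters. We do not know whether linear memory can be necessary with only two transmitters when the chain is irreducible and its initial state is known to both.

\begin{thebibliography}{99}
\bibitem{CY} G. Como and S. Y\"uksel, ``On the capacity of memoryless finite-state multiple-access channels with asymmetric state information at the encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011; arXiv:1012.1912.
\bibitem{Jafar} S. A. Jafar, ``Capacity with causal and noncausal side information: A unified view,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
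\bibitem{Sen} N. \c{S}en, F. Alajaji, S. Y\"uksel, and G. Como, ``Memoryless multiple access channel with asymmetric noisy state information at the encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, pp.~7052--7070, 2013.
\bibitem{YT} S. Y\"uksel and S. Tatikonda, ``Capacity of Markov channels with partial state feedback,'' in \emph{Proc. IEEE ISIT}, 2007.
\bibitem{Basher} U. Basher, A. Shirazi, and H. Permuter, ``Capacity region of finite state multiple-access channel with delayed state information at the transmitters,'' arXiv:1101.2389, 2011.
\bibitem{DN} A. Das and P. Narayan, ``Capacities of time-varying multiple-access channels with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, pp.~4--25, 2002.
\bibitem{Kutay} E. Kutay, A. Eryilmaz, and N. Shroff, ``Finite-memory control of POMDPs: Fundamental limits and efficient design,'' arXiv:2611.03414, 2026.
\bibitem{Bernstein} D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, ``The complexity of decentralized control of Markov decision processes,'' \emph{Math. Oper. Res.}, vol.~27, 2002.
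\bibitem{Elkouss} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol.~9, 2018.
\bibitem{GZ} C. V. Goldman and S. Zilberstein, ``Decentralized control of cooperative systems: Categorization and complexity analysis,'' \emph{J. Artif. Intell. Res.}, vol.~22, 2004.
\bibitem{QS} Y. Quek and P. W. Shor, ``Quantum and superquantum enhancements to two-sender, two-receiver channels,'' \emph{Phys. Rev. A}, vol.~95, 2017.
\bibitem{Leditzky} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' \emph{Nature Commun.}, vol.~11, 2020.
\bibitem{YJ} Y. Yao and S. A. Jafar, ``Unlocking exponential and unbounded robust gains in Shannon capacity of classical multiple access channels with causal CSIT via quantum entanglement assistance,'' arXiv:2606.05412, 2026.
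\bibitem{Kaijser} T. Kaijser, ``A limit theorem for partially observed Markov chains,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{RS} R. Rubinfeld and M. Sudan, ``Robust characterizations of polynomials with applications to program testing,'' \emph{SIAM J. Comput.}, vol.~25, 1996.
\bibitem{RazSafra} R. Raz and S. Safra, ``A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP,'' in \emph{Proc. ACM STOC}, 1997.
\bibitem{AS} S. Arora and M. Sudan, ``Improved low-degree testing and its applications,'' \emph{Combinatorica}, vol.~23, 2003.
\bibitem{HKSS} P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan, ``An improved line-point low-degree test,'' in \emph{Proc. IEEE FOCS}, 2024. Theorem numbering as in arXiv:2311.12752.
\bibitem{CG} B. Chor and O. Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, 1988.
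\bibitem{Han} T. S. Han, ``An information-spectrum approach to capacity theorems for the general multiple-access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{Lovejoy} W. S. Lovejoy, ``Computationally feasible bounds for partially observed Markov decision processes,'' \emph{Oper. Res.}, vol.~39, 1991.
\end{thebibliography}

\end{document}
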